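# One Robust Transport Plan for Every Truncation Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport can be made robust to outliers by truncating its cost or by discarding a fraction of the mass. The resulting plan depends on a tuning parameter, and the optimal plan for one value can be arbitrarily bad for another. We show that tuning can be avoided when the cost is a metric. Any two probability measures on a complete separable metric space have a single coupling that is optimal up to a factor 3.5911… for every truncation level, every outlier fraction, and every nonnegative nondecreasing concave function of the distance. This factor is best possible over all such spaces. On the real line the best factor is exactly 1/(1 − sin θ) = 3.0638…, where θ = cos θ. We obtain it from a sharp martingale inequality. For two samples of equal size, we give a matching that costs at most 1 + δ times the ordinary optimum and loses a factor O(1/δ) at every outlier fraction. This order is optimal as δ → 0. For the squared distance no finite factor exists.

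## 1 Introduction

Let μ and ν be probability measures on a complete separable metric space $(\mathcal X,d)$, and let $\mathcal F(\mu,\nu)$ be the set of their couplings, or plans. The optimal transport (OT) problem is

$$\mathrm{OT}(\mu,\nu)=\min_{\pi\in\mathcal F(\mu,\nu)}\int d\,\mathrm d\pi .$$

In matching, domain adaptation and outlier detection, the object of interest is the minimizing plan. One outlier in each sample can change every pair in that plan.

Mukherjee et al. (2021) address outliers by allowing μ to be modified at a price proportional to the total variation of the change. They show that this problem, called ROBOT, is ordinary transport with a truncated cost:

$$\mathrm{ROBOT}_\lambda(\mu,\nu)=\min_{\pi\in\mathcal F(\mu,\nu)}C_\lambda(\pi),\qquad C_\lambda(\pi)=\int\min\{d,\lambda\}\,\mathrm d\pi .$$

Our λ is their 2λ. They choose it by a heuristic that needs clean data. The choice matters: a very large λ returns the ordinary plan, and a very small λ ignores the geometry. Partial transport has the same difficulty, since it needs the fraction of outliers as input.

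We ask whether one plan can serve for all values of the parameter, and at what price. Our contributions are as follows.

- We prove that such a plan always exists for metric costs. The price is a constant, independent of the dimension, the sample size and the scale of the data.
- We determine that constant exactly, both for the class of all metric spaces and for the real line.
- For samples of equal size, we find the order of the trade-off between this robustness and near-optimality for ordinary OT.
- We show that, among quasi-metric costs, a finite price exists exactly when the cost is equivalent to a metric.

## 2 Problem Formulation

### 2.1 Robust OT without a tuning parameter

Write $C_\infty$ for the untruncated cost. The *trimmed cost* of a plan is what remains after its longest moves, of total mass ε, are discarded:

$$T_\varepsilon(\pi)=\min\{C_\infty(\rho):0\le\rho\le\pi,\ \rho(\mathcal X^2)=1-\varepsilon\}.$$

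Its infimum over $\mathcal F(\mu,\nu)$ is the partial transport cost $\mathrm{OT}^\varepsilon(\mu,\nu)$. For γ ≥ 1, there are two natural requirements on a single coupling π.

**Formulation 1 (all outlier fractions):**

$$T_\varepsilon(\pi)\le\gamma\,\mathrm{OT}^\varepsilon(\mu,\nu)\quad\text{for all }\varepsilon\in[0,1].\tag{1}$$

**Formulation 2 (all truncation levels):**

$$C_{\gamma\lambda}(\pi)\le\gamma\,\mathrm{ROBOT}_\lambda(\mu,\nu)\quad\text{for all }\lambda>0.\tag{2}$$

In (1), the plan discards exactly as much mass as its competitor.

**Proposition 2.1.** *Conditions (1) and (2) are equivalent. They imply*

$$C_\lambda(\pi)\le\gamma\,\mathrm{ROBOT}_\lambda(\mu,\nu)\quad\text{for all }\lambda>0.\tag{3}$$

*Condition (3) holds if and only if π is optimal up to the factor γ for every cost $g(d)$ with $g:[0,\infty)\to[0,\infty)$ nondecreasing and concave.*

The proof is in Appendix B. We call a coupling **γ-adaptive** if it satisfies (1).

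To see what this means under contamination, let $\tilde\mu=(1-\varepsilon)\mu+\varepsilon\mu_c$ and $\tilde\nu=(1-\varepsilon)\nu+\varepsilon\nu_c$. The clean optimal plan, scaled by 1 − ε, extends to a coupling of $\tilde\mu$ and $\tilde\nu$. Hence every γ-adaptive coupling π of $\tilde\mu$ and $\tilde\nu$ satisfies

$$T_\varepsilon(\pi)\le\gamma(1-\varepsilon)\,\mathrm{OT}(\mu,\nu).\tag{4}$$

This holds for arbitrary outliers, and π is chosen without knowing ε.

**Related work.** Partial transport was developed by Caffarelli and McCann (2010) and Figalli (2010). Nietert et al. (2023) use it for robust estimation, and Ma et al. (2023) study ROBOT and a data-driven choice of λ. Phatak et al. (2023) and Angrick et al. (2026) compute the whole family of optimal partial plans, one for each mass.

For concave costs, the closest work concerns two matchings that do not depend on the cost: the Dyck matching on the line (Caracciolo et al., 2020) and the greedy matching (Ottolini and Steinerberger, 2023). The latter authors bound the greedy cost for $d^p$ in terms of the untruncated optimum. They also observe that the two matchings perform well at opposite ends of the range 0 < p < 1.

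Single solutions that compete at every size are known for maximum-weight matching (Hassin and Rubinstein, 2002) and for several covering problems (Lin et al., 2010). Our general upper bound uses a randomly shifted geometric grid. That device and the number 3.5911… are familiar from the minimum latency problem (Goemans and Kleinberg, 1998).

ROBOT is also a K-functional in the sense of interpolation theory. The K-divisibility theory of Brudnyi and Krugljak (1991), in the form due to Cwikel, Jawerth and Milman (1990), decomposes a vector efficiently for all λ at once, with constant $3+2\sqrt2$. Combined with the shortcutting of Section 2.2, it offers a route to (3) with that larger constant. We have not seen this consequence recorded, and we do not use it. To our knowledge, the existence of adaptive couplings and their sharp constants are new.

### 2.2 Discrete formulation

Let μ and ν be uniform on n points each, called red and blue, with repetitions allowed. Let $M_k$ be a cheapest matching of k red points to k blue points, and let $x_k$ be its total length divided by n. By Birkhoff's theorem, some permutation is optimal for the truncated cost. Separating its short and long edges gives

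$$\mathrm{ROBOT}_\lambda(\mu,\nu)=\min_{0\le k\le n}\{x_k+\lambda(1-k/n)\}.\tag{5}$$

It is convenient to let mass pass through intermediate points. A *flow* is a finitely supported nonnegative measure φ on $\mathcal X^2$. Its *divergence* ∂φ is its first marginal minus its second. We write $\|\sigma\|=\frac12|\sigma|(\mathcal X)$ for the total variation norm.

*Shortcutting* replaces equal masses on $(x,z)$ and $(z,y)$ by that mass on $(x,y)$, and deletes loops. Let $\mathrm{Short}(\phi)$ be the result of doing this at one point after another, until no point has both incoming and outgoing mass.

**Lemma 2.2.** *Let μ and ν be finitely supported measures of equal mass. Let $\sigma_0=\mu-\nu,\sigma_1,\dots,\sigma_N=0$ be signed measures, and let $\phi_j$ be flows with $\partial\phi_j=\sigma_{j-1}-\sigma_j$. Put $\eta_N=0$ and $\eta_{j-1}=\mathrm{Short}(\eta_j+\phi_j)$. Add to $\eta_0$ the plan that leaves $\mu\wedge\nu$ in place. The result is a coupling π of μ and ν with*

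$$C_\lambda(\pi)\le\sum_{j\le k}C_\infty(\phi_j)+\lambda\|\sigma_k\|\qquad\text{for all }k\text{ and }\lambda .$$

See Appendix D.1 for the proof.

## 3 The exact price of adaptivity

Let θ = 0.7390… be the solution of θ = cos θ, and set

$$\gamma_*=\min_{r>1}\frac{1+r}{\ln r}=3.5911\ldots,\qquad \gamma_{\mathbb R}=\frac1{1-\sin\theta}=3.0638\ldots$$

**Theorem 3.1.**

1. *Any two probability measures on a complete separable metric space have a $\gamma_*$-adaptive coupling.*
2. *Any two probability measures on ℝ have a $\gamma_{\mathbb R}$-adaptive coupling.*
3. *For each $\gamma<\gamma_*$, there are N and two finitely supported probability measures on $(\mathbb R^N,\ell_1)$ for which no coupling satisfies (3).*
4. *For each $\gamma<\gamma_{\mathbb R}$, there are two finitely supported probability measures on ℝ for which no coupling satisfies (3).*

Thus the constants are sharp for each of (1), (2) and (3). No moment assumptions are needed. In any Euclidean space of positive dimension, the best constant lies between $\gamma_{\mathbb R}$ and $\gamma_*$. The complete proof is in Appendix A.

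### 3.1 Proof sketch

By Lemma 2.2, it suffices to shrink the residual μ − ν to zero along a path that is cheap at every stage. In a general space, passing from the residual of $M_k$ to that of $M_l$ costs at most $x_k+x_l$. We visit only a geometric subsequence of these matchings. For the lower bound, we translate a lattice box whose sides have very different lengths, so that cheap routes become unavailable one at a time.

On the line, the unmatched points cut space into intervals, which merge as λ grows. Averages over these intervals form a martingale. The problem reduces, in both directions, to the following inequality.

**Theorem 3.2.** *Let $\mathcal Q_0,\dots,\mathcal Q_N=\{\Omega\}$ be successively coarser partitions of a finite probability space Ω. Let $b:\Omega\to\{-1,1\}$ and $f:\Omega\to\mathbb R$ be $\mathcal Q_0$-measurable, and put $h_k=\mathbb E[b\mid\mathcal Q_k]$ and $f_k=\mathbb E[f\mid\mathcal Q_k]$. Let $w_0\ge\dots\ge w_N=0$ be numbers with $|f_k|\le w_k$. The inequality*

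$$\mathbb E[bf]\le\gamma\sum_{k=1}^N(w_{k-1}-w_k)\,\mathbb E\big[1-|h_k|\big]\tag{6}$$

*holds for all such data if and only if $\gamma\ge\gamma_{\mathbb R}$.*

We prove this in Appendix C by the special function method of Burkholder (1984).

### 3.2 Going from many plans to one

A *partial plan* is a flow whose marginals are dominated by μ and ν. Its *missing mass* is one minus its total mass.

> **Algorithm 1: Merging partial plans**
>
> **Input:** finitely supported μ and ν; partial plans $\rho_1,\dots,\rho_L$ with missing masses $\varepsilon_1\ge\dots\ge\varepsilon_L=0$ and costs $x_1\le\dots\le x_L$; a ratio r > 1; an offset ξ ∈ [0,1).
>
> 1. Round each $x_k$ up to $\hat x_k$ in the grid $\{0\}\cup\{r^{i+\xi}:i\in\mathbb Z\}$.
> 2. Among plans with equal rounded cost, keep the last. Call the kept plans $\rho_{(1)},\dots,\rho_{(N)}$, and put $\rho_{(0)}=0$.
> 3. Let $\phi_j$ be $\rho_{(j)}$ plus the reversal of $\rho_{(j-1)}$.
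> 4. Return the coupling built from these flows in Lemma 2.2.

**Lemma 3.3.** *For all k and λ, the output satisfies*

$$C_\lambda(\pi)\le\frac{r+1}{r-1}\,\hat x_k+\lambda\varepsilon_k.\tag{7}$$

*If r attains the minimum defining $\gamma_*$, the average $\bar\pi$ of the outputs over uniform ξ satisfies $C_\lambda(\bar\pi)\le\gamma_*x_k+\lambda\varepsilon_k$.*

The proof is in Appendix D.2. The average involves at most L + 1 distinct outputs. The inputs need not be optimal, so feasible plans from approximate solvers can be merged with the same guarantee relative to their own costs.

**Example.** For 0 < δ < 1, put red points at $(1+\delta)i$ and blue points at $(1+\delta)i+1$, for $i=1,\dots,n$. The unique optimal plan moves every point by 1. If the first red and last blue points are treated as outliers, all others can be matched at distance δ. The optimal plan therefore loses a factor 1/δ at ε = 1/n. Suppose Algorithm 1 keeps just $M_{n-1}$ and $M_n$. It then retains the n − 1 short edges and joins the two outliers directly, at a total cost below 1 + 2δ.

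### 3.3 Outlier detection with an adaptive plan

Let ν be a clean reference and $\tilde\mu=(1-\varepsilon)\mu+\varepsilon\mu_c$ the data. Take a γ-adaptive coupling $\pi=\tilde\mu(\mathrm dx)K(x,\mathrm dy)$, and flag the mass that travels farther than τ. The flags are nested in τ because the plan is fixed. Let $\mathrm{FP}(\tau)$ be the flagged mass of $(1-\varepsilon)\mu(\mathrm dx)K(x,\mathrm dy)$, and let $\mathrm{FN}(\tau)$ be the unflagged mass of $\varepsilon\mu_c(\mathrm dx)K(x,\mathrm dy)$.

**Corollary 3.4.** *For all τ > 0 simultaneously,*

$$\mathrm{FN}(\tau)\le\nu\{y:d(y,\operatorname{supp}\mu_c)\le\tau\},\qquad \mathrm{FP}(\tau)\le\mathrm{FN}(\tau)+\frac{\gamma\,\mathrm{OT}(\mu,\nu)}{\tau}.$$

*Proof.* The first bound holds because π has second marginal ν. The flagged mass equals $\mathrm{FP}+\varepsilon-\mathrm{FN}$ and is at most $C_\tau(\pi)/\tau\le T_\varepsilon(\pi)/\tau+\varepsilon$. Now apply (4). ∎

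## 4 No-harm robustness and other costs

Mukherjee et al. suggest that robustness should cost little when there are no outliers. For plans, this can be quantified.

**Theorem 4.1.** *Let μ and ν be uniform on n points each in a metric space, and let δ > 0. In $O(n^3)$ time one can find a permutation plan that costs at most $(1+\delta)\mathrm{OT}(\mu,\nu)$ and is $(1+\delta)(1+2/\delta)$-adaptive.*

*Conversely, for each δ < 1 there is such a pair on ℝ for which a coupling of cost at most $(1+\delta)\mathrm{OT}(\mu,\nu)$ can be γ-adaptive only if $\gamma\ge1/(3\delta)$.*

Next we show that the metric assumption is necessary. Call a cost c a *quasi-metric* if it is nonnegative and symmetric, vanishes exactly on the diagonal, and satisfies $c(x,z)\le\kappa\,(c(x,y)+c(y,z))$ for some κ ≥ 1.

**Theorem 4.2.** *For a quasi-metric c, the following are equivalent.*

1. *For some finite γ, every finitely supported pair has a coupling satisfying (3) with c in place of d.*
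2. *There are a metric d and a constant A with $d\le c\le Ad$.*

*Both statements fail for $c(x,y)=|x-y|^p$ on ℝ when p > 1.*

Both theorems are proved in Appendix B.

## 5 Summary and discussion

For metric costs, the whole family of ROBOT plans can be replaced by one coupling at a constant price. We determined this price in general and on the line. The exact constant in Euclidean dimension two and higher remains open, although Theorem 3.1 locates it within 18 percent. The exact constant for permutation plans is also open. Theorem 4.1 with $\delta=\sqrt2$ bounds it by $3+2\sqrt2$. Our results concern plans between given measures, and they do not choose λ for a minimum distance estimator.

## A Proof of Theorem 3.1

We use one observation repeatedly. If H is a compactly supported step function on ℝ, its distributional derivative $H'$ is the divergence of a flow of cost $\int|H|$. To build this flow, send mass $|H|$ across each interval of constancy, in the direction given by the sign of H.

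### A.1 Discrete version in a general metric space

Let μ and ν be as in Section 2.2. Apply Lemma 3.3 to $M_1,\dots,M_n$, with mass 1/n on each edge. It gives

$$C_{\gamma_*\lambda}(\bar\pi)\le\gamma_*\{x_k+\lambda(1-k/n)\}$$

for k ≥ 1. The same bound is trivial for k = 0. By (5), this is (2).

### A.2 Discrete version on the line

We need two lemmas, proved in Appendix D. The first is a classical property of augmenting paths.

**Lemma A.1.** *The matchings $M_k$ can be chosen so that their sets $U_k$ of unmatched points decrease with k.*

**Lemma A.2.** *Given $\mathcal Q_k$ and b as in Theorem 3.2, there are $\mathcal Q_k$-measurable functions $J_k$ with values in $[-1,1]$ such that $J_0=b$ and, for every k,*

$$\sum_{j=1}^k\mathbb E|J_j-J_{j-1}|\le\gamma_{\mathbb R}\,\mathbb E\big[1-|h_k|\big].$$

Assume that the 2n points are distinct. Let $F(z)$ be the number of red points minus the number of blue points in $(-\infty,z]$. Define $G_k$ in the same way using only $U_k$. Then $F-G_k$ is a signed count of the edges of $M_k$ passing over z, so

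$$\int|F-G_k|\le nx_k.\tag{8}$$

No edge of $M_k$ passes over a point of $U_k$. Otherwise that point could replace the endpoint of its own color and shorten the edge. Hence $F=G_k$ near every point of $U_k$.

Take an interval that contains all the points in its interior and is at least twice as long as their diameter. Identify its ends to form a circle. Each arc between consecutive points is at least as long as the real distance between its endpoints. The opening observation therefore gives a flow of cost at most $\int|H|$ for every step function H on the circle that jumps only at data points.

We split the points by level, as is standard for concave costs on the line (see McCann, 1999; Caracciolo et al., 2020). For $\ell\in\mathbb Z+\frac12$, let $S_\ell$ be the set of points where F crosses ℓ. The nonempty sets $S_\ell$ partition the data, and all sums below run over these levels.

Put $b^\ell=\operatorname{sign}(F-\ell)$, and let $\mathcal Q_k^\ell$ be the partition of the circle cut out by $U_k\cap S_\ell$. By Lemma A.1, these partitions become coarser with k. The last one is trivial, and $b^\ell$ is $\mathcal Q^\ell_0$-measurable. Let $h_k^\ell$ be the cellwise average of $b^\ell$.

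The function $G_k$ crosses ℓ exactly at $U_k\cap S_\ell$. Thus $s=\operatorname{sign}(G_k-\ell)$ is constant on the cells of $\mathcal Q^\ell_k$, and

$$\int(1-|h_k^\ell|)\le\int(1-sh_k^\ell)=\int|b^\ell-s|.$$

Summing over ℓ and using (8),

$$\sum_\ell\int(1-|h_k^\ell|)\le2\int|F-G_k|\le2nx_k.\tag{9}$$

Apply Lemma A.2 at each level, with normalized length as the probability measure, to get functions $J_k^\ell$. Set

$$H_k=\frac1{2n}\sum_\ell J_k^\ell,\qquad\sigma_k=H_k'.$$

Then $\sigma_0=\mu-\nu$ and $\sigma_n=0$. The function $H_k$ jumps only at the $2(n-k)$ points of $U_k$. Each jump has size at most 1/n, because each point belongs to one level. So $\|\sigma_k\|\le1-k/n$. By Lemma A.2 and (9),

$$\sum_{j\le k}\int|H_j-H_{j-1}|\le\gamma_{\mathbb R}x_k .$$

Lemma 2.2 and (5) now give (2) with $\gamma=\gamma_{\mathbb R}$.

### A.3 Continuous version

Choose uniform n-point measures $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly. Almost every sequence of empirical measures will do. On the line, perturb the points by at most 1/n to make them distinct.

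The couplings constructed above are tight, so a subsequence converges weakly to some $\pi\in\mathcal F(\mu,\nu)$. The functional $C_{\gamma\lambda}$ is weakly continuous. So is $\mathrm{ROBOT}_\lambda$, since the Wasserstein distance of the bounded metric $\min\{d,\lambda\}$ metrizes weak convergence (Villani, 2009, Chapter 6). Hence (2) passes to the limit for every λ. This proves parts 1 and 2.

### A.4 Lower bound in $\ell_1$

Give $\mathbb R^N$ the norm $|v|=\sum_i i|v_i|$, which is isometric to $\ell_1$. Let M be a large integer, and let $Z_i$, for $i<N$, be independent and uniform on $\{1,\dots,M^{2i}\}$. Let μ be the law of

$$X=\sum_{i<N}Z_i(e_N-e_i),$$

and let ν be the law of $X+e_N$. Put $\lambda_i=M^{2i-1}$ for $1\le i\le N$, and $\lambda_0=0$.

For i < N, translation by $e_i$ sends X into the support of ν unless $Z_i=1$. Translation by $e_N$ always does. Therefore

$$\mathrm{ROBOT}_{\lambda_i}(\mu,\nu)\le i+1/M\qquad(1\le i\le N).$$

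Suppose that a coupling $(X,Y)$ satisfies (3), and let $D=Y-X$. The coordinates of D sum to 1, $\mathbb ED=e_N$, and $|D_k|\le M^{2k}$ for k < N. In particular $0<|D|\le\lambda_N$ for large M. Define

$$v^j=\mathbb E\big[D\,\mathbf 1\{\lambda_{j-1}<|D|\le\lambda_j\}\big].$$

Then

$$\sum_{j=1}^Nv^j=e_N,\qquad\sum_{j\le i}|v^j|\le\gamma(i+1/M).\tag{10}$$

For j ≥ 2, Markov's inequality and (3) give $\mathbb P(|D|>\lambda_{j-1})\le\gamma NM^{3-2j}$. So the coordinate sum of $v^j$ is $O(1/M)$, and so is each coordinate with index at most j − 2.

If such couplings exist for all M, pass to a subsequential limit. Then (10) holds without the term 1/M. For j ≥ 2, the limit $v^j$ has coordinate sum zero and is supported on $\{j-1,\dots,N\}$.

Let $\Lambda(v)=\sum_iv_i\ln i$. For k < l, the definition of $\gamma_*$ gives

$$\ln(l/k)\le\frac{k+l}{\gamma_*k}=\frac{|e_l-e_k|}{\gamma_*k}.$$

By pairing positive and negative coordinates, write $v^j$ as a nonnegative combination of differences of basis vectors, with norms that add up to $|v^j|$. This shows $\Lambda(v^j)\le|v^j|/(\gamma_*(j-1))$ for j ≥ 2. Also $\Lambda(v^1)\le|v^1|$. These coefficients decrease with j, so summation by parts in (10) gives

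$$\ln N=\Lambda(e_N)\le\gamma\Big(1+\frac1{\gamma_*}\sum_{j=1}^{N-1}\frac1j\Big).$$

For $\gamma<\gamma_*$ this fails when N is large. Part 3 follows.

### A.5 Lower bound on the line

Suppose every finitely supported pair on ℝ has a coupling satisfying (3). By homogeneity, this also holds for pairs of any equal mass. We show that (6) holds with the same γ. Theorem 3.2 then gives part 4.

Fix data as in that theorem, with all atoms of positive probability, and an integer M ≥ 2. Declare $[0,1]$ to be an interval of level N and type Ω. Given an interval of level k ≥ 1 and type $Q\in\mathcal Q_k$, cut it into $M^2$ equal *blocks*. Cut each block into intervals of level k − 1, one for each cell of $\mathcal Q_{k-1}$ inside Q, with lengths proportional to the probabilities of those cells.

Put $L_k=M^{2(k-N)}$. For each $Q\in\mathcal Q_k$ there are $1/L_k$ intervals of level k and type Q, each of length $\mathbb P(Q)L_k$. In this way $b,f,h_k,f_k$ become step functions on $[0,1]$ with the same joint distribution as before. Extend them by zero. Let μ and ν be the positive and negative parts of $b'$, and put $\lambda_k=L_k/M$.

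Let $s=\operatorname{sign}h_k$ on $[0,1]$, with sign 0 = 1, and let s = 0 elsewhere. Then $\int|b-s|=\mathbb E[1-|h_k|]$ and $\|s'\|\le|\Omega|/L_k$. Lemma 2.2, applied to the sequence $b',s',0$, gives

$$\mathrm{ROBOT}_{\lambda_k}(\mu,\nu)\le\mathbb E[1-|h_k|]+|\Omega|/M.\tag{11}$$

Let $\Phi(z)=-\int_0^zf$, so that $\int\Phi\,\mathrm d(\mu-\nu)=\mathbb E[bf]$. This function is $w_0$-Lipschitz. For k ≥ 1, the function $f-f_k$ has zero integral over every block of a level-k interval, and these blocks have length at most $L_{k-1}$. Hence

$$|\Phi(x)-\Phi(y)|\le w_k|x-y|+4w_0L_{k-1}.$$

Use this with the largest k ≥ 1 such that $\lambda_k<|x-y|$, and use the Lipschitz bound if there is none. Since $L_{k-1}=\lambda_k/M$, we get

$$|\Phi(x)-\Phi(y)|\le\sum_{k=1}^N\Big(w_{k-1}-w_k+\frac{4w_0}M\Big)\min\{|x-y|,\lambda_k\}.$$

Integrate against a coupling satisfying (3), apply (11), and let M → ∞. The result is (6). ∎

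## B Proofs of Proposition 2.1 and Theorems 4.1 and 4.2

**Proof of Proposition 2.1.** Every plan satisfies $C_\lambda(\pi)\le T_\varepsilon(\pi)+\lambda\varepsilon$, with equality when $\pi(d>\lambda)\le\varepsilon\le\pi(d\ge\lambda)$. Taking limits in the endpoint cases, we obtain

$$T_\varepsilon(\pi)=\sup_{\lambda>0}\{C_\lambda(\pi)-\lambda\varepsilon\},\qquad\mathrm{ROBOT}_\lambda=\inf_\varepsilon\{\mathrm{OT}^\varepsilon+\lambda\varepsilon\}.$$

Thus (1) and (2) both say that $C_{\gamma\lambda}(\pi)\le\gamma(\mathrm{OT}^\varepsilon+\lambda\varepsilon)$ for all λ and ε. They imply (3) because $C_\lambda\le C_{\gamma\lambda}$.

Every g in the statement has the form

$$g(t)=g(0)+a\mathbf 1\{t>0\}+a't+\int\min\{t,\lambda\}\,m(\mathrm d\lambda)$$

with $a,a',m\ge0$. Under (3), compare π with any other coupling term by term. The second and third terms are handled by λ → 0 and λ → ∞. Conversely, truncations are concave. ∎

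**Proof of Theorem 4.1.** The Hungarian method gives all the $M_k$ in $O(n^3)$ time. Run Algorithm 1 with $r=1+2/\delta$ and a grid containing $x_n$. Then $(r+1)/(r-1)=1+\delta$, $\hat x_n=x_n$ and $\hat x_k\le rx_k$. Both guarantees follow from (7) and (5).

All masses remain multiples of 1/n, so the output is a permutation plan. There are at most n calls to Short. Each starts with mass at most 3 and loses at least 1/n per step, so it takes $O(n^2)$ time.

For the converse, take the example of Section 3.2 with n = 4. Under any coupling, the displacement D has mean 1 and satisfies $D\ge1$ or $D\le-\delta$. If $\mathbb E|D|=1+2\mathbb ED_-\le1+\delta$, then $\mathbb P(D<0)\le\frac12$. Hence $T_{1/4}(\pi)\ge\frac14$, whereas $\mathrm{OT}^{1/4}\le3\delta/4$. ∎

**Proof of Theorem 4.2.** If $d\le c\le Ad$, the truncated costs satisfy the same inequalities. Theorem 3.1 then gives statement 1 with $\gamma=A\gamma_*$.

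Assume statement 1. Take distinct points $z_0,\dots,z_m$, and let $S=\sum_ic(z_{i-1},z_i)$. Use the measures $\mu=\sum_{i<m}\delta_{z_i}$ and $\nu=\sum_{i>0}\delta_{z_i}$, for which $\mathrm{ROBOT}_\lambda\le\min\{\lambda,S\}$. Taking λ small and large in (3) gives a coupling with off-diagonal mass at most γ and cost at most γS.

Its off-diagonal part is a unit flow from $z_0$ to $z_m$, so it dominates a convex combination of paths between them. For one of these paths, the number of edges plus the cost divided by S is at most 2γ. The quasi-metric inequality along that path gives

$$c(z_0,z_m)\le2\gamma\kappa^{2\gamma}S.$$

The infimum of S over chains is therefore a metric equivalent to c. For $|x-y|^p$ with p > 1, this infimum is zero. ∎

## C Proof of Theorem 3.2

Put $\alpha=(1-\sin\theta)/\cos\theta$. Since θ = cos θ, we have $\gamma_{\mathbb R}\alpha\theta=1$.

### C.1 The inequality

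It suffices to take $\gamma=\gamma_{\mathbb R}$. Define

$$a_t(h)=\gamma(1-\alpha\cos t+h\sin t),\qquad B(h,f,w)=\min_{|t|\le\theta}\{w\,a_t(h)-tf/\theta\}.$$

The function B is continuous, concave in $(h,f)$, and invariant under $(h,f)\mapsto(-h,-f)$. Also $B(h,0,0)=0$. We claim that for $|h|\le1$ and $|f|\le w\le w'$,

$$B(\pm1,f,w)\ge\pm f,\tag{12}$$

$$B(h,f,w')\le B(h,f,w)+\gamma(w'-w)(1-|h|).\tag{13}$$

For (12), let $q(t)=1-\alpha\cos t+\sin t-\alpha(\theta+t)$. Then $q(-\theta)=0$, and

$$q'(t)=(1-\sin t)\Big(\frac{1+\sin t}{\cos t}-\alpha\Big)\ge0\qquad(|t|\le\theta),$$

because the fraction is increasing and equals α at −θ. Thus $a_t(1)\ge1+t/\theta\ge0$, which gives $w\,a_t(1)-tf/\theta\ge f$. The other sign follows by symmetry.

For (13), we may assume w > 0 by continuity. Let t attain the minimum at $(h,f,w)$. If $t>-\theta$, the derivative in t is nonpositive there, so

$$h\cos t\le\alpha(f/w-\sin t)\le\alpha(1-\sin t).$$

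Multiplying by $(1+\sin t)/\cos t$ gives $h(1+\sin t)\le\alpha\cos t$. If $t=-\theta$, this last inequality just says h ≤ 1. In both cases $a_t(h)\le\gamma(1-h)$. The symmetry $(h,f,t)\mapsto(-h,-f,-t)$ also gives $a_t(h)\le\gamma(1+h)$. Using this t as a competitor at $w'$ proves (13).

By Jensen's inequality and (13),

$$\mathbb EB(h_{k-1},f_{k-1},w_{k-1})\le\mathbb EB(h_k,f_k,w_k)+\gamma(w_{k-1}-w_k)\,\mathbb E[1-|h_k|].$$

Sum over k. By (12), $\mathbb EB(h_0,f_0,w_0)\ge\mathbb E[bf]$, and $B(h_N,f_N,w_N)=0$. This proves (6).

### C.2 Sharpness

Assume that (6) always holds for some γ > 0. Consider states $(h,f,w)$ with $|h|\le1$ and $|f|\le w$, and two kinds of moves.

- A *split* replaces $(h,f)$ by a finitely valued random vector in $[-1,1]\times[-w,w]$ with the same mean.
- A *raise* replaces w by $w'>w$, at a charge of $\gamma(w'-w)(1-|h|)$.

A strategy is a finite tree of moves with $|h|=1$ at every leaf. Its payoff is the expected final value of $hf$ minus the expected total charge. Let $V(h,f,w)$ be the supremum of the payoffs from a given state.

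**Step 1: $V(h,0,0)\le0$.** List the finitely many values of w used by a strategy. Break each raise into raises between consecutive values, which does not change its charge. At every leaf, continue raising to the largest value, which is free because $|h|=1$. Insert trivial splits so that all branches make equally many splits at each value of w.

Now w is a deterministic function of time. Let Ω be the set of branches, and let $\mathcal Q_k$ record the node reached k moves before the end. Then (6) says that the payoff is nonpositive.

**Step 2: a differential inequality.** By its definition, V is concave in $(h,f)$, invariant under $(h,f)\mapsto(-h,-f)$, and positively homogeneous in $(f,w)$. It satisfies (13), since a strategy may begin with a raise. Splitting h into ±1 with f fixed shows $V\ge hf$. Moreover,

$$V(h,f,1)\le V(0,0,1)\le\gamma,$$

by symmetry, concavity and Step 1. So $u(h)=V(h,1,1)$ is bounded and concave, and $u(h)\ge h$.

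For $h,\tilde h\in(0,1)$ and small δ > 0, write

$$(h,1-2\delta)=(1-\delta)\Big(\frac{h+\delta\tilde h}{1-\delta},1\Big)+\delta(-\tilde h,-1).$$

The properties of V give

$$(1-\delta)\,u\Big(\frac{h+\delta\tilde h}{1-\delta}\Big)+\delta u(\tilde h)\le V(h,1-2\delta,1)\le(1-2\delta)u(h)+2\delta\gamma(1-h).$$

Letting δ → 0, at every point h of differentiability we obtain

$$u(h)+u(\tilde h)+(h+\tilde h)u'(h)\le2\gamma(1-h).\tag{14}$$

**Step 3: integration.** For $|t|\le\theta$, define

$$h(t)=\alpha\frac{1+\sin t}{\cos t},\qquad m(t)=1+\frac t{\cos t},\qquad p(t)=m(t)\frac{1+\sin t}{2\cos t}.$$

The function h increases from $\alpha^2$ to 1. Since θ = cos θ, the function m increases from 0 to 2, so p ≥ 0. Direct calculation gives

$$p(t)+p(-t)=m'(t),\qquad p(t)\big(h(t)+h(-t)\big)=m(t)h'(t),\qquad p(t)h(-t)=\tfrac\alpha2m(t).$$

Take $h=h(t)$ and $\tilde h=h(-t)$ in (14). Multiply by $p(t)$ and integrate over $[-a,a]$, where a < θ. The function $U(t)=u(h(t))$ is Lipschitz on this interval. By the first two identities, the left side integrates to

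$$\int_{-a}^a(m'U+mU')=m(a)U(a)-m(-a)U(-a).\tag{15}$$

Let a increase to θ. Since U is bounded and $U(a)\ge h(a)\to1$, we get

$$1\le\gamma\int_{-\theta}^\theta p(t)(1-h(t))\,\mathrm dt.\tag{16}$$

It remains to evaluate this integral. The first identity gives $\int p=1$. The calculation (15), with u replaced by the identity function, gives $\int p(t)(h(t)+h(-t))\,\mathrm dt=1$. Subtracting and using the third identity,

$$\int_{-\theta}^\theta p(t)(1-h(t))\,\mathrm dt=\int_{-\theta}^\theta p(t)h(-t)\,\mathrm dt=\frac\alpha2\int_{-\theta}^\theta m=\alpha\theta=\frac1{\gamma_{\mathbb R}}.$$

So (16) gives $\gamma\ge\gamma_{\mathbb R}$. ∎

## D Proof of auxiliary lemmas

### D.1 Proof of Lemma 2.2

Delete loops first. In each shortcut at z, use the smaller of the two edge masses. This removes an edge at z and creates none there. A point without incoming edges never acquires one, and the same holds for outgoing edges. So the procedure terminates.

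Shortcutting preserves the divergence. It does not increase any $C_\lambda$, because $\min\{d,\lambda\}$ is a metric. At the end the two marginals are disjoint, so they are the positive and negative parts of the divergence.

By induction, $\partial\eta_k=\sigma_k$ and $\eta_k$ has mass $\|\sigma_k\|$. Thus π is a coupling, and $C_\lambda(\eta_k)\le\lambda\|\sigma_k\|$. Finally, sum the inequalities $C_\lambda(\eta_{j-1})\le C_\lambda(\eta_j)+C_\infty(\phi_j)$ over j ≤ k. ∎

### D.2 Proof of Lemma 3.3

Put $\sigma_j=\mu-\nu-\partial\rho_{(j)}$, so that $\partial\phi_j=\sigma_{j-1}-\sigma_j$ and $\sigma_N=0$. Given k, let $\rho_{(j)}$ be the kept plan with rounded cost $\hat x_k$. Its missing mass is at most $\varepsilon_k$, so $\|\sigma_j\|\le\varepsilon_k$. Earlier kept plans have distinct, smaller rounded costs. Therefore

$$\sum_{i\le j}C_\infty(\phi_i)\le\hat x_k(1+2r^{-1}+2r^{-2}+\cdots)=\frac{r+1}{r-1}\hat x_k.$$

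Lemma 2.2 gives (7). For uniform ξ, the mean of $\hat x_k$ is $x_k\int_0^1r^s\,\mathrm ds=x_k(r-1)/\ln r$. Since $C_\lambda$ is linear in the plan, the second claim follows. ∎

### D.3 Proof of Lemma A.1

Given $M_k$, let $M'$ be any cheapest matching of size k + 1. Their symmetric difference has a path component P with one more edge from $M'$ than from $M_k$. The matchings $M_k\triangle P$ and $M'\triangle P$ have sizes k + 1 and k, and their combined cost equals that of $M_k$ and $M'$. So both are cheapest. Take $M_{k+1}=M_k\triangle P$, which covers every point covered by $M_k$. ∎

### D.4 Proof of Lemma A.2

The admissible sequences $(J_k)$ form a compact convex set, and the required inequalities are convex. By the minimax theorem, it suffices to satisfy each nonnegative combination of them. Write its coefficients as $w_{k-1}-w_k$, with $w_N=0$. We must show

$$\min_J\sum_{j=1}^Nw_{j-1}\mathbb E|J_{j-1}-J_j|\le\gamma_{\mathbb R}\sum_{k=1}^N(w_{k-1}-w_k)\,\mathbb E[1-|h_k|].$$

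Clipping to $[-1,1]$ does not increase the objective, so the range restriction can be dropped. By linear programming duality, the minimum equals

$$\max_{|f_j|\le w_j}\ \inf_J\Big\{\mathbb E[bf_0]+\sum_{j=1}^N\mathbb E[(f_j-f_{j-1})J_j]\Big\},$$

where each $f_j$ is $\mathcal Q_j$-measurable. The infimum is finite only if $f_j=\mathbb E[f_{j-1}\mid\mathcal Q_j]$ for all j. In that case it equals $\mathbb E[bf_0]$, and (6) applies. ∎
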